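# What the classification risk reveals about Multivariate Hawkes networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ERMLR classifier of Denis, Dion-Blanc, Lacoste and Sansonnet refits the parameters of $K$ Multivariate Hawkes Processes (MHP) by minimizing a classification risk. Such a risk only involves the law of the label given the path. We ask whether its minimizer still estimates the networks. We give a necessary and sufficient condition, which is a rank condition when the classes share their baselines. For bounded-degree networks on $M$ nodes, we show that the non-convex risk is globally equivalent to a truncated quadratic form, with constants free of $M$. For well-conditioned networks and $n$ paths, the squared error of the refit is then at most of order $M^2/n$, up to a logarithm. Its asymptotic variance always exceeds that of likelihood methods by a factor of order at least $M$. In return, the bound survives when paths are recorded with an unknown probability that depends on the path. In that model we prove that the refit is minimax optimal up to a logarithm.

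**Keywords** Multivariate Hawkes Process · Empirical Risk Minimization · Identifiability · Selection bias · Minimax rates

## 1 Introduction

A classifier of event sequences built on an MHP comes with one interaction network per class, and it is tempting to interpret these networks. In the ERMLR algorithm of Denis et al. (2024), a Lasso step selects the edges. All the coefficients are then recomputed by minimizing an $L_2$ classification risk. The output is presented as an estimator of the true parameter, but its guarantee only concerns misclassification.

There is reason to doubt that it estimates the networks. In an exponential family, the conditional probabilities of the classes only retain intercepts and *differences* of natural parameters. We show that Hawkes processes behave differently: the conditional probabilities can determine every network. We find when this happens, how many paths it takes, and in which statistical problem it is the right way to proceed.

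**Related works.** Classification of Hawkes paths by empirical risk minimization is due to Denis et al. (2022, 2024). Network estimation from unbiased observations is studied by Hansen et al. (2015) and Bacry et al. (2020), and recently by Mossel and Sridhar (2026) and Linkerhägner et al. (2026). Noise-contrastive estimation also fits point processes through a classification loss (Mei et al., 2020). There the data are contrasted with a known law, whereas here all the classes are unknown. The comparison of discriminative and generative fits goes back to Efron (1975).

That conditioning on the observation removes an unknown factor common to several samples is classical (Prentice and Pyke, 1979; Gilbert et al., 1999; Zadrozny, 2004). Unknown selection probabilities bounded away from zero are considered by Aronow and Lee (2013) and Sahoo et al. (2022). For a Gaussian mean and a single population, Ma et al. (2024) show that such a selection makes the minimax rate logarithmic. Our lower bound borrows from this literature the idea of hiding a bounded likelihood ratio in the selection. We know of no earlier result on recovering Hawkes networks from class probabilities, or under unknown selection of whole paths.

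**Main contributions.**

- First, we describe all the parameters that share given class probabilities (Theorem 1). We then determine the excess risk up to dimension-free constants (Theorem 2).
- Second, we bound the estimation error of the refit, with or without selection bias (Theorem 3). No incoherence, Gram eigenvalue or stability assumption is needed.
- Finally, we show that a label carries a bounded total amount of information on the $M$ row scales, whatever the networks. This gives a matching minimax lower bound under selection (Theorem 4), and an efficiency loss of order at least $M$ without selection (Theorem 5).

**Outline of the paper.** Section 2 sets up the model and Section 3 the estimator. The results are in Section 4, followed by a discussion in Section 5. All proofs are in the Appendix.

**Notations.** We write $[M]=\{1,\dots,M\}$ and $\|\cdot\|$ for the Euclidean norm of any array. Basis vectors are denoted by $\mathbf e_i$, and $x\odot y=(xy^\top+yx^\top)/2$. Note that $\|x\|\|y\|/\sqrt2\le\|x\odot y\|\le\|x\|\|y\|$.

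## 2 General framework

### 2.1 Formal definitions and notation

**Multivariate counting process.** A path $X$ is a finite set of events $(t,j)\in[0,T]\times[M]$, with counting processes $N_j$ and total size $|X|$. The kernel $h\ge0$ is known and bounded. We set $G(t)=\int_0^th$ and assume $G(T)>0$. Let

$$z(t)=(1,H_1(t),\dots,H_M(t)),\qquad H_i(t)=\int_{[0,t)}h(t-s)\,dN_i(s),$$

with coordinates indexed by $0,\dots,M$.

**Multiclass setting.** The label $Y\in[K]$, $K\ge2$, has law $p$. Given $Y=k$, the path has law $P_k$, under which $N_j$ has intensity

$$\lambda_{k,j}(t)=\theta_{k,j}\cdot z(t),\qquad \theta_{k,j}=(\mu_{k,j},a_{k,j,1},\dots,a_{k,j,M}).$$

The baselines $\mu_{k,j}$ are positive and the matrices $A_k=(a_{k,j,i})_{j,i}$ are non-negative. We write $\theta_k=(\theta_{k,j})_j$, $\theta=(\theta_k)_k$ and $\Lambda_{k,j}=\int_0^T\lambda_{k,j}$. For $r\in(-1,\infty)^M$, the *row rescaling* $\theta^r$ is defined by $\theta^r_{k,j}=(1+r_j)\theta_{k,j}$. Two quantities measure the contrast between the classes:

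$$\Delta(\theta)^2=\sum_k\|\theta_k-\theta_1\|^2,\qquad \sigma(\theta)^2=\min_{\|r\|=1}\sum_k\|r^\top(A_k-A_1)\|^2 .$$

Summing over $r=\mathbf e_1,\dots,\mathbf e_M$ shows that $M\sigma(\theta)^2\le\Delta(\theta)^2$.

**Observations.** A labeled path is recorded with an unknown probability $\omega(X)$. For instance, busy recordings may be kept more often than quiet ones. We observe $n\ge2$ independent recorded pairs $(X_i,Y_i)$. The setting of Denis et al. (2024) is $\omega\equiv1$.

### 2.2 Assumptions

Fix $0<\underline\mu<\bar\mu$, $\bar a>0$, $d\ge1$, $0<p_0<1/K$ and $0<\omega_0<1$. Let $\Theta$ be the set of $\theta$ with $\mu_{k,j}\in[\underline\mu,\bar\mu]$, $a_{k,j,i}\in[0,\bar a]$, and at most $d$ non-zero entries in each row and column of each $A_k$. Let $\mathcal P$ be the set of probability vectors with $\min_kp_k\ge p_0$.

**Assumption 1** (Model). $\theta\in\Theta$, $p\in\mathcal P$ and $\omega_0\le\omega\le1$.

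The next two assumptions are not used in Theorems 1, 4 and 5.

**Assumption 2** (Overlap). $\Delta(\theta)\le\Delta_0$.

By Lemma A.2, this amounts to saying that no two classes become perfectly separable as $M$ grows.

**Assumption 3** (Non-proportionality). For some $\alpha\in(0,1]$ and all $j$,

$$\max_k\Big\|\theta_{k,j}-\frac{\mu_{k,j}}{\mu_{1,j}}\theta_{1,j}\Big\|\ge\alpha\max_k\|\theta_{k,j}-\theta_{1,j}\|.$$

This holds with $\alpha=1$ when the classes share their baselines.

The positive constants $c,C,c_0,n_0$ depend only on $T,h,K$ and the fixed quantities above. They depend on $\Delta_0$ or $\alpha$ only when the corresponding assumption is granted. They never depend on $M$ or $n$.

### 2.3 Bayes rule

Let $\nu$ be $e^{MT}$ times the law of $M$ independent unit Poisson processes. Then $P_k$ has $\nu$-density $f_k=e^{F_k}$, where

$$F_k=\sum_j\Big(\int_0^T\log\lambda_{k,j}\,dN_j-\Lambda_{k,j}\Big).$$

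A recorded pair has density proportional to $\omega(x)p_kf_k(x)$. Hence, for every $\omega$, the conditional law of its label is

$$\pi_{p,\theta}(x)=\big(p_kf_k(x)/f(x)\big)_{k\in[K]},\qquad f=\sum_kp_kf_k.$$

## 3 Refitting algorithm

Up to a factor 4, the empirical risk of Denis et al. (2024) is

$$\widehat{\mathcal R}_2(p',\theta')=\frac1n\sum_{i=1}^n\|\mathbf e_{Y_i}-\pi_{p',\theta'}(X_i)\|^2 .$$

The corresponding excess risk is $\mathcal E(p',\theta')=\mathbb E\|\pi_{p',\theta'}(X_1)-\pi_{p,\theta}(X_1)\|^2$. We call *refit* any estimator $(\hat p,\hat\theta)$ with values in $\mathcal P\times\Theta$ such that

$$\mathbb E\big[\widehat{\mathcal R}_2(\hat p,\hat\theta)-\widehat{\mathcal R}_2(p,\theta)\big]\le CM/n.\tag{1}$$

A minimizer over $\mathcal P\times\Theta$ is a refit. It requires no knowledge of $\omega$ or of the supports.

When $\omega\equiv1$, the last step of ERMLR, carried out within $\Theta$, is also a refit. There, $\hat p$ is the vector of label frequencies in an independent sample of size $n$, which we project on $\mathcal P$. The minimization in $\theta'$ is restricted to estimated supports. If these contain the true ones with probability $1-C/n$, then (1) holds, because $\mathbb E\,\mathcal E(\hat p,\theta)\le C\,\mathbb E\|\hat p-p\|^2\le C/n$.

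## 4 Theoretical results

### 4.1 Identifiability from the class probabilities

Call a node $j$ *proportional* if $\theta_{1,j},\dots,\theta_{K,j}$ are collinear. The first result needs none of the assumptions of Section 2.2. Class weights are only required to be positive.

**Theorem 1.** *(i) There exists $p'$ such that $\pi_{p',\theta'}=\pi_{p,\theta}$ a.e. if and only if the following three conditions hold.*

- *(a) At each non-proportional node, $\theta'_{k,j}=(1+r_j)\theta_{k,j}$, with $r_j$ independent of $k$.*
- *(b) At each proportional node, $\theta'_{k,j}=(\mu_{k,j}/\mu_{1,j})\theta'_{1,j}$ for all $k$.*
- *(c) The column sums of $A'_k-A_k$ do not depend on $k$.*

*In that case $p'_k\propto p_k\exp\big(T\sum_j(\mu'_{k,j}-\mu_{k,j})\big)$.*

*(ii) The function $\pi_{p,\theta}$ determines $\theta$ if and only if no node is proportional and $\sigma(\theta)>0$. If the classes share their baselines, the condition reduces to $\sigma(\theta)>0$, and it remains necessary when $p$ is known.*

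The ratios $\lambda_{k,j}/\lambda_{1,j}$ are ratios of affine forms, so at a non-proportional node they reveal all $K$ rows up to one common factor. These factors are visible only through the compensators, which gives the rank condition $\sigma(\theta)>0$.

The condition can fail in natural designs. The simulations of Denis et al. (2024) use common baselines. In their block scenario, $\sigma(\theta)=0$ as soon as two nodes share a block in every class. The same holds for a common acyclic support, since it has an empty row. The risk then has a continuum of minimizers. This is harmless for classification, but the refitted coefficients cannot all be interpreted.

We now make Theorem 1 quantitative. For an array $u$ of the same shape as $\theta$, define the quadratic form

$$\Phi_\theta(u)^2=\sum_{k=2}^K\sum_{j=1}^M\Big\{\|u_{k,j}\odot\theta_{1,j}-u_{1,j}\odot\theta_{k,j}\|^2+\Big(\sum_{i=1}^M(u_{k,i,j}-u_{1,i,j})\Big)^2\Big\}.$$

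**Theorem 2.** *Grant Assumptions 1 and 2. For every $\theta'\in\Theta$,*

$$c\,\big(1\wedge\Phi_\theta(\theta'-\theta)^2\big)\le\inf_{p'}\mathcal E(p',\theta')\le C\,\big(1\wedge\Phi_\theta(\theta'-\theta)^2\big),$$

*where the infimum is over all positive probability vectors.*

The statement is global: $\theta'$ may be far from $\theta$ and have different supports. Theorem 1 can be read off the paths with at most three events, but these have probability $e^{-cM}$ or less. To obtain constants free of $M$, we find such small configurations in many separate neighborhoods of a typical path.

### 4.2 Rate of convergence of the refit

**Theorem 3.** *Grant Assumptions 1 and 2. Every refit satisfies $\mathbb E[1\wedge\Phi_\theta(\hat\theta-\theta)^2]\le CM\log(nM)/n$. If Assumption 3 also holds, then*

$$\mathbb E\big[1\wedge\|\hat\theta-\theta\|^2\big]\le C\,\frac{M\log(nM)}{n\,\sigma(\theta)^2}.$$

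Thus the refit recovers all the networks at a nearly parametric rate in $n$, whatever the selection. However, $\sigma(\theta)^2\le\Delta_0^2/M$, so the bound is never better than $M^2/n$. The next section shows that this is intrinsic.

### 4.3 Lower bounds

At $r=0$, the score of $r_j$ in the conditional model $\pi_{p,\theta^r}$ is $\mathbb E[\Lambda_{Y,j}\mid X]-\Lambda_{Y,j}$. The total information that a label carries on the row scales is therefore

$$I(p,\theta)=\sum_{j=1}^M\mathbb E\,\mathrm{Var}(\Lambda_{Y,j}\mid X),$$

where the expectation is taken without selection.

**Proposition 1.** *For all $\theta\in\Theta$ and all $p$, $I(p,\theta)\le C\,(1\wedge\Delta(\theta)^2)$.*

If the classes are close, a rescaling barely changes $\pi_{p,\theta}$. If they are far apart, the label is nearly a function of the path and says little more. In all cases, the $M$ scales share a bounded amount of information.

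**Theorem 4.** *Let $n\ge M\vee n_0$ and $\varepsilon=c_0/(\sqrt M\log n)$. For every $(p,\theta)\in\mathcal P\times\Theta$,*

$$\inf_{\hat\theta}\ \sup_{\|r\|_\infty\le\varepsilon,\ \omega_0\le\omega\le1}\mathbb E_{p,\theta^r,\omega}\big[1\wedge\|\hat\theta-\theta^r\|^2\big]\ge c\min\Big\{\frac{M^2}{n\,(1\wedge\Delta(\theta)^2)},\frac1{\log^2n}\Big\},$$

*where the infimum is over all estimators.*

This bound holds around every parameter, even when $p$ and the supports are known. Let $\mathcal C(\sigma)$ be the set of $(p,\theta,\omega)$ that satisfy Assumptions 1–3 and $\sigma(\theta)\ge\sigma$. It is empty for $\sigma>\Delta_0/\sqrt M$.

**Corollary 1.** *For $0<\sigma\le c/\sqrt M$ and $n\ge M\vee n_0$,*

$$c\min\Big\{\frac M{n\sigma^2},\frac1{\log^2n}\Big\}\le\inf_{\hat\theta}\sup_{\mathcal C(\sigma)}\mathbb E\big[1\wedge\|\hat\theta-\theta\|^2\big]\le C\,\frac{M\log n}{n\sigma^2}.$$

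*The upper bound is achieved by a minimizer of $\widehat{\mathcal R}_2$ over $\mathcal P\times\Theta$.*

For $\sigma\asymp M^{-1/2}$, the transition occurs at $n\approx M^2$, although there are only $O(M)$ non-zero coefficients. Below it, no estimator has a risk smaller than $c/\log^2n$. Above it, the rate is $M^2/n$ up to logarithms. Distinct classes are essential: if $\Delta(\theta)=0$, Theorem 4 gives $c/\log^2n$ for all large $n$.

Finally, we return to ERMLR in its original setting.

**Theorem 5.** *Fix $M$ and let $\omega\equiv1$. Let $\theta\in\Theta$ satisfy the condition of Theorem 1(ii), with baselines in $(\underline\mu,\bar\mu)$ and interactions smaller than $\bar a$, and let $\min_kp_k>p_0$. Let $\hat\theta$ be the ERMLR refit on the true supports. Then $\sqrt n(\hat\theta-\theta)$ converges in law to some $\mathcal N(0,\Sigma)$, and*

$$\mathrm{Tr}\,\Sigma\ge cM^2,\qquad\text{whereas}\qquad\mathrm{Tr}\,\mathcal I^{-1}\le CM.$$

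*Here $\mathcal I$ is the Fisher information of $(X,Y)$ for the non-zero coordinates of $\theta$.*

## 5 Discussion

The refitting step of ERMLR estimates the networks exactly when the condition of Theorem 1(ii) holds. On unbiased data it loses a factor of order at least $M$, so coefficients meant for interpretation are better obtained from the likelihood. Under unknown selection, the refit is nearly minimax.

Our rates assume bounded degrees, a known kernel and a fixed parameter box. Theorem 3 concerns approximate global minimizers of a non-convex criterion, and we do not prove that gradient methods find them. Removing the logarithms and tracking the dependence on $d$ also remain open.

# Appendix

Given $\theta,\theta'\in\Theta$, join two nodes if some $A_k$ or $A'_k$ has a non-zero entry between them. Let $B_j(m)$ be the ball of radius $m$ around $j$ in this undirected graph, and $B_j=B_j(1)$. Then $|B_j(m)|\le D^m$ with $D=4Kd+1$. Let $n_j$ be the number of events on $B_j$. A functional is *$j$-local* if it only depends on these events. We write $\mathbb E_k$ and $\mathrm{Var}_k$ for moments under $P_k$.

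## A Technical results

**Lemma A.1.** *The following hold under each $P_k$.*

1. *For all $q\ge1$, $\mathbb E_kn_j^q\le C_q$. The probability of no event on $B_j(3)$ is at least $c$. For $0\le t\le c$, $\mathbb E_ke^{t|X|}\le e^{CMt}$.*
2. *If $\psi_j$ is $j$-local and $|\psi_j|\le\phi_j(1+n_j)^3$ for some numbers $\phi_j$, then $\mathrm{Var}_k\sum_j\psi_j\le C\sum_j\phi_j^2$.*
3. *In law, $X=X^\circ\cup\xi$, where $\xi$ is independent of $X^\circ$ and is Poisson with a constant rate $\kappa>0$ on each node.*
4. *If $y$ is supported on $\{0\}\cup B_j$, then $\mathbb E_k\big[\mathbf 1_{\{n_j\le1\}}\int_0^T(y\cdot z(t))^2dt\big]\ge c\|y\|^2$.*

*Proof.* By the cluster representation (Hawkes and Oakes, 1974), $X$ is the union of a Poisson process of clusters $\gamma$, whose intensity measure we denote by $\mathfrak m$. Roots arrive on node $i$ at rate $\mu_{k,i}$. An event $(s,i)$ has children on node $j$ at rate $a_{k,j,i}h(t-s)$, up to time $T$.

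Each event has children at total rate at most $\beta=d\bar a\|h\|_\infty$. Hence $|\gamma|$ is dominated by the size at time $T$ of a Yule process, which is geometric with parameter $e^{-\beta T}$. Moreover, generation $m$ has mean size at most $(\beta T)^m/m!$. A cluster rooted at distance $m$ from $j$ can only meet $j$ if this generation is non-empty. By the Cauchy–Schwarz inequality, for $q\ge0$,

$$\int|\gamma|^q\mathbf 1_{\{\gamma\text{ meets }j\}}\,\mathfrak m(d\gamma)\le C_q\sum_{m\ge0}D^m\sqrt{(\beta T)^m/m!}\le C_q.\tag{2}$$

(1) Inequality (2) bounds the cumulants of $n_j$, and the mean number of clusters that meet $B_j(3)$. For small $t$, $\log\mathbb E_ke^{t|X|}=\int(e^{t|\gamma|}-1)\,\mathfrak m(d\gamma)\le CMt$.

(2) The Poincaré inequality for Poisson processes (Last and Penrose, 2017, Theorem 18.7) gives, for square-integrable $\Psi$,

$$\mathrm{Var}_k\Psi\le\int\mathbb E_k\big(\Psi(X\cup\gamma)-\Psi(X)\big)^2\mathfrak m(d\gamma).$$

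Adding $\gamma$ changes at most $D|\gamma|$ terms of $\Psi=\sum_j\psi_j$. The squared difference is therefore at most $C|\gamma|^7\sum_j\phi_j^2(1+n_j)^6\mathbf 1_{\{\gamma\text{ meets }B_j\}}$. We conclude with item 1 and inequality (2).

(3) Clusters reduced to their root form a Poisson process with rate at least $\kappa=\underline\mu e^{-\beta T}$ on each node. Thin it to rate $\kappa$.

(4) With probability at least $c$, $X^\circ$ has no event on $B_j$. The restriction of $\xi$ to $B_j$ is empty with probability at least $c$, and equals $\{(s,i)\}$ with density at least $c$. The expectation is thus at least

$$c\Big(y_0^2+\sum_{i\in B_j}\iint_{s<t}(y_0+y_ih(t-s))^2\,ds\,dt\Big).$$

This is at least $c\|y\|^2$, since $\iint_{s<t}h(t-s)^2\,ds\,dt>0$. ∎

Let $o_{kl}=\int f_k\wedge f_l\,d\nu$. For any square-integrable $U$, integrating $(\mathbb E_kU-\mathbb E_lU)^2\le2(U-\mathbb E_kU)^2+2(U-\mathbb E_lU)^2$ against $f_k\wedge f_l$ gives

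$$o_{kl}\,(\mathbb E_kU-\mathbb E_lU)^2\le2\,\mathrm{Var}_kU+2\,\mathrm{Var}_lU.\tag{3}$$

**Lemma A.2.** *Let $\delta=\|\theta_k-\theta_l\|$. Then $c\delta^2\le\mathrm{KL}(P_k\|P_l)\le C\delta^2$ and $\frac12e^{-C\delta^2}\le o_{kl}\le C/\delta^2$.*

*Proof.* The divergence equals $\mathbb E_k\sum_j\int_0^T\ell(\lambda_{k,j},\lambda_{l,j})\,dt$, where $\ell(a,b)=a\log(a/b)-a+b$. Since $(\sqrt a-\sqrt b)^2\le\ell(a,b)\le(a-b)^2/b$, its bounds follow from items 4 and 1 of Lemma A.1. The lower bound on $o_{kl}$ is the Bretagnolle–Huber inequality $o_{kl}\ge\frac12e^{-\mathrm{KL}}$.

For the upper bound, apply (3) to $U=F_k-F_l$. Its two means differ by the symmetrized divergence, which is at least $c\delta^2$. Its variances are at most $C\delta^2$, by Lemma A.1(2) with $\phi_j=C\|\theta_{k,j}-\theta_{l,j}\|$. ∎

## B Proofs for identifiability

### B.1 Two anti-concentration lemmas

Fix $k\ge2$ and let $u=\theta'-\theta$. The log-odds of class $k$ against class 1 under $(p',\theta')$, minus those under $(p,\theta)$, equal $b+\Psi$. Here

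$$b=\log\frac{p'_kp_1}{p'_1p_k}-T\sum_j(u_{k,j,0}-u_{1,j,0}),\qquad\Psi=\sum_j\psi_j,$$

with

$$\psi_j=\int_0^T\big[g_j(z(t))-w_jG(T-t)\big]dN_j(t),$$

$$g_j(z)=\log\frac{(\theta'_{k,j}\cdot z)(\theta_{1,j}\cdot z)}{(\theta'_{1,j}\cdot z)(\theta_{k,j}\cdot z)},\qquad w_j=\sum_i(u_{k,i,j}-u_{1,i,j}).$$

In $g_j$, the numerator minus the denominator is $z^\top Q_jz$, where

$$Q_j=u_{k,j}\odot\theta_{1,j}-u_{1,j}\odot\theta_{k,j}.$$

This matrix is supported on $(\{0\}\cup B_j)^2$. Set $\phi_j^2=\|Q_j\|^2+w_j^2$, so that $\Phi_\theta(u)^2$ is the sum over $k$ of $\|\phi\|^2$. Since $|g_j(z)|\le|z^\top Q_jz|/\underline\mu^2$, the functional $\psi_j$ is $j$-local and

$$|\psi_j|\le C\phi_j(1+n_j)^3.\tag{4}$$

Let $\xi_j$ be the restriction of $\xi$ to $B_j$, viewed as a whole path.

**Lemma B.1.** $\mathbb P(|\Psi(\xi_j)|\ge c\phi_j)\ge c$.

*Proof.* Let $V$ be the set of $(s_1,s_2,t,t')\in[0,T]^4$ with distinct coordinates such that

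$$s_1,s_2<t,\qquad h_m:=h(t-s_m)\ge\eta\ \ (m=1,2),\qquad|G(T-t)-G(T-t')|\ge\eta.$$

As $G$ is continuous and $G(T)>G(0)$, the set $V$ has positive measure for some $\eta=\eta(h,T)>0$.

Fix a point of $V$. The *test paths* are $\{(t',j)\}$ and the subsets of $\{(s_1,i_1),(s_2,i_2),(t,j)\}$, for $i_1,i_2\in B_j$. Let $L$ be the maximum of $|\Psi|$ over them. We claim that $\phi_j\le CL$.

First, $\Psi(\{(t,j)\})=g_j(\mathbf e_0)-w_jG(T-t)$. Comparing $t$ with $t'$ gives $|w_j|\le2L/\eta$.

Next, for $S\subset\{1,2\}$, let $x_S=\{(s_m,i_m):m\in S\}$ and $z_S=\mathbf e_0+\sum_{m\in S}h_m\mathbf e_{i_m}$. The event $(t,j)$ comes last, so

$$\Psi(x_S\cup\{(t,j)\})-\Psi(x_S)=g_j(z_S)-w_jG(T-t).$$

Thus $|g_j(z_S)|\le CL$. The four affine forms in $g_j(z_S)$ lie in $[\underline\mu,C]$, so $q_S=z_S^\top Q_jz_S$ satisfies $|q_S|\le CL$. Now

$$q_\emptyset=(Q_j)_{00},\qquad q_{\{1,2\}}-q_{\{1\}}-q_{\{2\}}+q_\emptyset=2h_1h_2(Q_j)_{i_1i_2},$$

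$$q_{\{1\}}-q_\emptyset=2h_1(Q_j)_{0i_1}+h_1^2(Q_j)_{i_1i_1}.$$

Since $i_1=i_2$ is allowed, these identities bound every entry of $Q_j$ by $CL$. This proves the claim.

There are at most $C$ types of test path. One of them therefore satisfies $|\Psi|\ge\phi_j/C$ on a subset of $V$ of measure at least $c$. The resulting set of paths has $\nu$-measure at least $c$. These paths have at most three events, all on $B_j$, and the law of $\xi_j$ has density at least $c$ on such paths. ∎

**Lemma B.2.** *For every $b\in\mathbb R$, $P_1(|b+\Psi|\ge c\|\phi\|)\ge c$.*

*Proof.* Color the nodes greedily with $D^6$ colors, so that nodes of the same color are at distance more than 6. Some color class $\mathcal J$ satisfies $s^2:=\sum_{j\in\mathcal J}\phi_j^2\ge D^{-6}\|\phi\|^2$.

Write $X=X^\circ\cup\xi$. Let $X'$ be obtained by replacing each $\xi_j$, $j\in\mathcal J$, with an independent copy. Then $X'$ has law $P_1$. Each $B_i$ meets at most one block $B_j$, $j\in\mathcal J$, so

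$$\Psi(X)-\Psi(X')=\sum_{j\in\mathcal J}\zeta_j,\qquad\zeta_j=\sum_{i\in B_j(2)}\big(\psi_i(X)-\psi_i(X')\big).$$

Given $X^\circ$ and the part of $\xi$ outside the blocks, the $\zeta_j$ are independent and symmetric.

The event that $X'$ is empty on $B_j(3)$ has probability at least $c$ and is independent of $\xi_j$. On this event, $\zeta_j=\Psi(\xi_j)$. By Lemma B.1, $\mathbb P(|\zeta_j|\ge c_1\phi_j)\ge c_1$ for a constant $c_1>0$.

The variable $\sum_{j\in\mathcal J}\phi_j^2\mathbf 1_{\{|\zeta_j|\ge c_1\phi_j\}}$ is at most $s^2$ and has mean at least $c_1s^2$. Hence $\sum_j\zeta_j^2\ge c_1^3s^2/2$ with probability at least $c_1/2$.

Given their absolute values, the $\zeta_j$ have independent uniform signs. The fourth moment of such a sum is at most three times its squared variance. By the Paley–Zygmund inequality, $(\sum_j\zeta_j)^2\ge\frac14\sum_j\zeta_j^2$ with conditional probability at least $3/16$. Therefore $|\Psi(X)-\Psi(X')|\ge c\|\phi\|$ with probability at least $c$. On that event, one of the identically distributed variables $|b+\Psi(X)|$ and $|b+\Psi(X')|$ is at least $c\|\phi\|/2$. ∎

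### B.2 Proof of Theorem 1

Take $d=M$ and a box large enough to contain $\theta$ and $\theta'$. The class probabilities agree if and only if $b+\Psi=0$ a.e. for every $k$. The empty path has positive mass and $\Psi(\emptyset)=0$, so this means $b=0$ and $\Psi=0$ a.e. The first equation gives $p'$. By (4) and Lemma B.1, the second is equivalent to $w_j=0$ and $Q_j=0$ for all $j$.

The equations $w_j=0$ are condition (c). The equations $Q_j=0$ say that the rational function $(\theta'_{k,j}\cdot z)/(\theta_{k,j}\cdot z)$ does not depend on $k$. At a proportional node, this is condition (b). At any other node, choose non-collinear rows $\theta_{k,j}$ and $\theta_{l,j}$. In the polynomial identity

$$(\theta'_{k,j}\cdot z)(\theta_{l,j}\cdot z)=(\theta'_{l,j}\cdot z)(\theta_{k,j}\cdot z),$$

the irreducible factor $\theta_{k,j}\cdot z$ must divide $\theta'_{k,j}\cdot z$. The rational function is then constant, which is condition (a). This proves (i).

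If no node is proportional, the solutions are the $\theta^r$ with $r^\top(A_k-A_1)=0$ for all $k$. There is only one if and only if $\sigma(\theta)>0$. If node $j$ is proportional, multiplying its $K$ baselines by a common factor gives another solution.

With common baselines, a proportional node has identical rows, which forces $\sigma(\theta)=0$. Moreover, the solutions $\theta^r$ then have $p'=p$. ∎

### B.3 Proof of Theorem 2

The density of a recorded path lies between $\omega_0f$ and $f/\omega_0$, so we may take $\omega\equiv1$. Write $\pi=\pi_{p,\theta}$, $\pi'=\pi_{p',\theta'}$ and $\Phi=\Phi_\theta(\theta'-\theta)$.

**Lower bound.** Choose $k$ such that $\|\phi\|^2\ge\Phi^2/K$. By Lemma A.2 and Assumption 2,

$$\mathbb E_1|F_l-F_1|\le\mathrm{KL}(P_1\|P_l)+2\le C.$$

Also, $\min_l\pi_l\ge p_0\exp(-2\max_l|F_l-F_1|)$. By Markov's inequality and Lemma B.2, there is a constant $\eta>0$ such that the event

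$$\{\min_l\pi_l\ge\eta\}\cap\{|b+\Psi|\ge c\Phi\}$$

has $P_1$-probability at least $c$. On this event, either $\|\pi'-\pi\|\ge\eta/2$, or the mean value inequality gives $|b+\Psi|\le4\|\pi'-\pi\|/\eta$. In both cases $\|\pi'-\pi\|\ge c(1\wedge\Phi)$. We conclude with $f\ge p_0f_1$.

**Upper bound.** Choose $p'$ such that $\mathbb E_1(b+\Psi)=0$ for every $k\ge2$. By (4) and Lemma A.1(2), $\mathrm{Var}_l\Psi\le C\Phi^2$ for every $l$. Since $o_{1l}\ge c$, inequality (3) gives $\mathbb E_l(b+\Psi)^2\le C\Phi^2$. The softmax map is Lipschitz, so $\mathcal E(p',\theta')\le C\Phi^2$. Finally, $\mathcal E\le2$. ∎

## C Proofs for the rate of convergence of the refit

**Lemma C.1.** *Under Assumption 3, $\sigma(\theta)\|u\|\le C\Phi_\theta(u)$ whenever $\theta,\theta+u\in\Theta$.*

*Proof.* Fix $j$, and let $q_j$ be the maximum over $k$ of $\|Q_j\|$. Set

$$r_j=\frac{u_{1,j,0}}{\mu_{1,j}},\quad v_{k,j}=u_{k,j}-r_j\theta_{k,j},\quad\rho_k=\frac{\mu_{k,j}}{\mu_{1,j}},\quad y_k=\theta_{k,j}-\rho_k\theta_{1,j}.$$

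Coordinate 0 of $v_{1,j}$ and of $y_k$ vanishes, and

$$Q_j=(v_{k,j}-\rho_kv_{1,j})\odot\theta_{1,j}-v_{1,j}\odot y_k.\tag{5}$$

The map $J:\bar z\mapsto(-\sum_ia_{1,j,i}\bar z_i/\mu_{1,j},\ \bar z)$ from $\mathbb R^M$ to $\mathbb R^{M+1}$ has bounded operator norm and satisfies $J^\top\theta_{1,j}=0$. Hence $\|v_{1,j}\odot y_k\|=\|J^\top Q_jJ\|\le Cq_j$. Returning to (5), we obtain

$$\|v_{1,j}\|\,\|y_k\|\le Cq_j,\qquad\|v_{k,j}-\rho_kv_{1,j}\|\le Cq_j.$$

Let $\delta_j=\max_k\|\theta_{k,j}-\theta_{1,j}\|$. Assumption 3 gives $\delta_j\|v_{1,j}\|\le Cq_j$. Since $|\rho_k-1|\le\delta_j/\underline\mu$ and $\sigma(\theta)\le\sqrt K\delta_j\le C$, it follows that

$$\|v_{k,j}-v_{1,j}\|\le Cq_j,\qquad\sigma(\theta)\|v_{k,j}\|\le Cq_j.\tag{6}$$

For each $k$ and each $i\in[M]$,

$$w_i=\big(r^\top(A_k-A_1)\big)_i+\sum_{j\in B_i}(v_{k,j,i}-v_{1,j,i}).$$

The last sum has at most $D$ terms. The first bound in (6) thus yields $\sigma(\theta)\|r\|\le C\Phi_\theta(u)$. As $\|u\|\le C\|r\|+\|v\|$, the second bound concludes the proof. ∎

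**Proof of Theorem 3.** The bound on the excess risk follows the covering argument of Denis et al. (2024). There are at most $(M+1)^{dKM}$ support patterns, each with at most $CM$ free coordinates. Hence $\mathcal P\times\Theta$ has a support-preserving net $\mathcal N$ with mesh $\eta=1/(nM^2)$ in sup-norm and $\log|\mathcal N|\le CM\log(nM)$.

Moving to the net changes each intensity by at most $C\eta(1+|X|)$. It therefore changes the loss by at most $C\eta(M+|X|)^2$, whose mean is at most $C/n$.

Let $\widehat{\mathcal E}=\widehat{\mathcal R}_2-\widehat{\mathcal R}_2(p,\theta)$. At a fixed parameter, this is an average of independent variables bounded by 2, with mean $\mathcal E$ and second moment at most $8\mathcal E$. Bernstein's inequality gives $\mathbb P(\mathcal E-2\widehat{\mathcal E}\ge t)\le e^{-cnt}$. By a union bound over $\mathcal N$, integration in $t$, and (1),

$$\mathbb E\,\mathcal E(\hat p,\hat\theta)\le2\,\mathbb E\,\widehat{\mathcal E}(\hat p,\hat\theta)+C\,\frac{1+\log|\mathcal N|}n\le C\,\frac{M\log(nM)}n.$$

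Theorem 2 gives the first claim. The second follows because $\sigma(\theta)^2(1\wedge\|u\|^2)\le C(1\wedge\Phi_\theta(u)^2)$, by Lemma C.1 and $\sigma(\theta)\le C$. ∎

## D Proofs for the lower bounds

### D.1 Proof of Proposition 1

Let $U_{kl}=\sum_j(\Lambda_{k,j}-\Lambda_{l,j})^2$. Since $f\pi_k\pi_l\le f_k\wedge f_l$,

$$I(p,\theta)=\sum_{k<l}\int f\pi_k\pi_lU_{kl}\,d\nu\le\sum_{k<l}\int(f_k\wedge f_l)\,U_{kl}\,d\nu.$$

Fix $k<l$, and set $\delta_j=\|\theta_{k,j}-\theta_{l,j}\|\le C$ and $\delta^2=\sum_j\delta_j^2$. The $j$-th term of $U_{kl}$ is $j$-local and at most $C\delta_j^2(1+n_j)^2$. By Minkowski's inequality and Lemma A.1, for every class $m$,

$$(\mathbb E_mU_{kl}^2)^{1/2}\le C\delta^2,\qquad\mathrm{Var}_mU_{kl}\le C\sum_j\delta_j^4\le C\delta^2.\tag{7}$$

The integral is thus at most $C\delta^2\le C\Delta(\theta)^2$. By the Cauchy–Schwarz inequality, it is also at most

$$o_{kl}\,\mathbb E_kU_{kl}+(o_{kl}\,\mathrm{Var}_kU_{kl})^{1/2}.$$

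This is bounded by $C$, because $o_{kl}\delta^2\le C$ by Lemma A.2. ∎

### D.2 Proof of Theorem 4

A superscript $r$ refers to the parameter $(p,\theta^r)$. We take $c_0$ so small that $\varepsilon\le1/2$. Then $\theta^r$ lies in a fixed enlargement of the box, and the previous results apply to it.

**First step: the law of the path hardly moves.** Let $\rho=f^r/f$ and

$$R_k=f_k^r/f_k=\exp\sum_j\big(N_j(T)\log(1+r_j)-r_j\Lambda_{k,j}\big).$$

Then $\rho=\sum_k\pi_kR_k$. For $|s|\ge1$, Jensen's inequality gives $\int\rho^sf\,d\nu\le\max_k\mathbb E_kR_k^s$.

Put $\chi_j=(1+r_j)^{2s}$. The variable $\exp\sum_j\big(N_j(T)\log\chi_j-(\chi_j-1)\Lambda_{k,j}\big)$ is a likelihood ratio, so it has mean 1 under $P_k$. By the Cauchy–Schwarz inequality, when $|s|\varepsilon\le c$,

$$(\mathbb E_kR_k^s)^2\le\mathbb E_k\exp\sum_j(\chi_j-1-2sr_j)\Lambda_{k,j}\le\mathbb E_ke^{Cs^2\varepsilon^2(M+|X|)}\le e^{Cs^2\varepsilon^2M}.$$

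We used $\sum_j\Lambda_{k,j}\le C(M+|X|)$ and Lemma A.1(1).

Let $\tau=\frac12\log(1/\omega_0)$ and $s_n=1+4\tau^{-1}\log n$. For $c_0$ small enough, $\int\rho^sf\,d\nu\le2$ whenever $1\le|s|\le s_n+1$. By Markov's inequality, the set $E_r=\{|\log\rho|\le\tau\}$ satisfies

$$\int_{E_r^c}(f+f^r)\,d\nu\le2e^{-s_n\tau}\int(\rho^{s_n+1}+\rho^{-s_n})f\,d\nu\le8n^{-4}.\tag{8}$$

**Second step: the selection hides this move.** Let $\omega_r$ be the projection of $e^{-\tau}/\rho$ on $[\omega_0,1]$. On $E_r$ we have $\omega_rf^r=e^{-\tau}f$. By (8), the law of a recorded pair under $(p,\theta^r,\omega_r)$ is within total variation $Cn^{-4}$ of the law with density

$$q_r(x,k)=f(x)\,\pi_k^r(x).$$

Replacing the former by the latter changes the risk of any estimator by at most $Cn^{-3}$.

**Third step: the remaining information.** We have $\pi^r_k\propto\pi_k\exp(-\sum_jr_j\Lambda_{k,j})$. The Fisher information matrix of the family $(q_r)$ therefore has trace

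$$\sum_{k<l}\int f\,\pi^r_k\pi^r_l\,U_{kl}\,d\nu.$$

On $E_r$, we have $f\le e^\tau f^r$ and $U_{kl}\le4U^r_{kl}$, so this set contributes at most $CI(p,\theta^r)$. By (7), (8) and the Cauchy–Schwarz inequality, $E_r^c$ contributes at most $Cn^{-2}\Delta(\theta)^2$. Moreover, $\Delta(\theta^r)\le2\Delta(\theta)$ and $\Delta(\theta)^2\le CM\le Cn$. By Proposition 1, the trace is at most $C(1\wedge\Delta(\theta)^2)$, uniformly in $r$.

**Fourth step: conclusion.** Draw the $r_j$ independently from the squared-cosine density on $[-\varepsilon,\varepsilon]$, whose Fisher information is at most $10/\varepsilon^2$. Let $\bar I_j$ be the prior mean of the $j$-th diagonal entry of the information matrix of $(q_r)$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies $\mathbb E(\hat r_j-r_j)^2\ge(n\bar I_j+10/\varepsilon^2)^{-1}$. By convexity,

$$\mathbb E\|\hat r-r\|^2\ge\frac{M^2}{Cn(1\wedge\Delta(\theta)^2)+10M/\varepsilon^2}\ge c\min\Big\{\frac{M^2}{n(1\wedge\Delta(\theta)^2)},\frac1{\log^2n}\Big\}.$$

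Given $\hat\theta$, let $\hat r_j$ be the projection of $\hat\mu_{1,j}/\mu_{1,j}-1$ on $[-\varepsilon,\varepsilon]$. For $c_0$ small, $\underline\mu^2\|\hat r-r\|^2\le1\wedge\|\hat\theta-\theta^r\|^2$. The lower bound above is at least $c/n$, so it absorbs the error $Cn^{-3}$ for $n\ge n_0$. ∎

### D.3 Proof of Corollary 1

The upper bound is Theorem 3. For the lower bound, apply Theorem 4 with uniform $p$, all baselines equal to $(\underline\mu+\bar\mu)/2$, $A_1=(\bar a/4)\,\mathrm{Id}$, and $A_k=(\bar a/4+2\sigma)\,\mathrm{Id}$ for $k\ge2$.

For $\sigma\le c/\sqrt M$ and $n\ge n_0$, every $\theta^r$ with $\|r\|_\infty\le\varepsilon$ lies in $\Theta$ and has common baselines. It also satisfies $\sigma(\theta^r)\ge\sigma$ and $\Delta(\theta^r)\le3\sigma\sqrt{KM}\le\Delta_0$. All the alternatives thus belong to $\mathcal C(\sigma)$. We conclude with $\Delta(\theta)^2\le4KM\sigma^2$. ∎

### D.4 Proof of Theorem 5

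Assumptions 2 and 3 hold for some $\Delta_0$ and $\alpha$ depending on $\theta$. We use them for two qualitative facts only. First, $\hat\theta$ is consistent, by Theorem 3. Second, let $\dot\pi$ be the Jacobian of $\pi_{p,\theta}(X)$ in the non-zero coordinates of $\theta$. By Theorem 2 and Lemma C.1, $\mathcal E(p,\cdot)$ grows at least quadratically near $\theta$. Hence $\Gamma=\mathbb E[\dot\pi^\top\dot\pi]$ is invertible.

Near $(p,\theta)$, the derivatives of $\pi$ up to order three are bounded by a polynomial in $|X|$. A Taylor expansion of the first-order condition gives, for a deterministic matrix $B$,

$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_iW(X_i,Y_i)+B\sqrt n(\hat p-p)+o_P(1),\qquad W=\Gamma^{-1}\dot\pi^\top(\mathbf e_Y-\pi).$$

The two leading terms are independent and centered. This proves asymptotic normality, with $\Sigma\succeq\mathbb E[WW^\top]$.

Let $S=\nabla_\theta\log\pi_Y$. Since $\sum_k\pi_k=1$, we have $\mathbb E[(\mathbf e_Y-\pi)S^\top\mid X]=\dot\pi$, and so $\mathbb E[WS^\top]=\mathrm{Id}$. By the Cauchy–Schwarz inequality, $v^\top\Sigma v\ge1/\mathbb E(v\cdot S)^2$ for every unit vector $v$.

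Let $v_j$ be the unit vector along $\partial\theta^r/\partial r_j$. These $M$ vectors are orthogonal, and $\mathbb E(v_j\cdot S)^2\le\underline\mu^{-2}\,\mathbb E\,\mathrm{Var}(\Lambda_{Y,j}\mid X)$. By convexity and Proposition 1,

$$\mathrm{Tr}\,\Sigma\ge\sum_jv_j^\top\Sigma v_j\ge\frac{\underline\mu^2M^2}{I(p,\theta)}\ge cM^2.$$

Finally, $\mathcal I$ is block diagonal. Its $KM$ blocks are the matrices $p_k\mathbb E_k\int_0^Tzz^\top/\lambda_{k,j}\,dt$, restricted to the support of $\theta_{k,j}$. Each has size at most $d+1$ and smallest eigenvalue at least $c$, by Lemma A.1(4). Hence $\mathrm{Tr}\,\mathcal I^{-1}\le CM$. ∎
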